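# On the VARMA Spectra Attainable by the Transportation Entropy Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model class of the transportation entropy method of Zhu and Zorzi. It consists of the spectral densities $Q^{-1}P^2Q^{-1}$, where $P$ and $Q$ are positive definite trigonometric polynomial matrices. We determine which vector ARMA (VARMA) spectra have this form. Apart from scalar multiples of the identity, a positive definite rational spectrum has it if and only if its determinant has a rational square root. In that case $P$ can be chosen arbitrarily near any prescribed normalized positive definite function, but the least order of a representation is not bounded in terms of the VARMA order. We deduce the exact condition under which the method is consistent at some finite order, and we give a simple augmentation that always meets this condition.

## I. Introduction

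Moment problems are a standard tool for identifying ARMA models. One maximizes an entropy subject to constraints computed from the data, and Lagrange duality dictates the form of the optimal spectrum. The choice of entropy is therefore also a choice of model class.

For scalar processes, covariance and cepstral matching produces the ratios $p/q$ of positive trigonometric polynomials [2], [3], and its generalization in [4] produces their powers. For vector processes, earlier formulations use a fixed prior [5] or a scalar moving-average (MA) part [6]. Zhu and Zorzi [1] recently removed these restrictions by means of a transportation entropy. Their spectra have the form

$$\Phi=Q^{-1}P^2Q^{-1}, \tag{1}$$

where $P$ and $Q$ are positive definite polynomial matrices and $P$ has mean $I$. The consistency discussion in [1, Sec. V] assumes that the true spectrum has this form.

We ask which VARMA processes satisfy that assumption. The difficulty is that $Q\Phi Q=P^2$ cannot be solved by choosing one unknown. The other is then given by a matrix square root, which is in general irrational. One might expect the number of obstructions to grow with the dimension.

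We show that, unless $\Phi$ is a scalar multiple of the identity, there is only one: *$\sqrt{\det\Phi}$ must be rational* (Theorem 1). When it is, the matrices $P$ that occur in (1) are dense. We also show that the required order is unbounded already for MA processes of order one (Theorem 2), and we derive the consequences for estimation (Theorem 3 and Corollary 1).

Several earlier results are related to ours. A constant matrix is a product of two positive definite matrices exactly when it is diagonalizable with positive eigenvalues [7]. Constant factors with prescribed eigenvalues are given by Horn's theorem [8] and can be built with plane rotations [9]. These constructions start from an eigendecomposition, which for a rational spectrum need not even be analytic [10]. A square determinant also appears in the work of Hanselka and Sinn [11], where it governs square factorizations $M=X^TX$ over $\mathbb R[t]$. On the unit circle unconstrained square factors always exist, and our obstruction comes from the structure imposed on the factor. Our method borrows from Benoist and Wittenberg [12] the idea of *tight approximation*, in which uniform approximation is combined with interpolation so that it survives division. We need only an elementary version, which we prove.

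The paper proceeds as follows. Sec. II formulates the problem. Sec. III approximates suitable analytic solutions by rational ones. Sec. IV shows that such solutions are generic and proves the characterization. Sec. V treats order and identifiability, and Sec. VI treats estimation. Sec. VII draws the conclusions.

*Notation.* We write $z=e^{i\vartheta}$ for points of the unit circle $\mathbb T$, and $\int$ for the mean over $\mathbb T$. As in [1], functions on $\mathbb T$ have real coefficients, that is, $f(\bar z)=\overline{f(z)}$. *Analytic* means holomorphic near $\mathbb T$. The field of quotients of analytic functions is $\mathcal F$, and $\mathcal K=\mathbb R(z)$ is its subfield of rational functions. Both carry the involution $\bar f(z):=f(1/z)$, which is complex conjugation on $\mathbb T$. We call $f$ *real* if $\bar f=f$, and denote the subfields of real elements by $\mathcal F_0$ and $\mathcal K_0=\mathbb R(\cos\vartheta)$. The symbols $|f|^2$ and $X^*$, and the words Hermitian and unitary, refer to this involution.

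## II. Representable VARMA spectra

A *VARMA spectrum* is an $m\times m$ Hermitian rational matrix that is finite and positive definite at every point of $\mathbb T$. It is *isotropic* if $\Phi=\phi I$ for a scalar function $\phi$. Let $\mathcal P_n$ be the set of Hermitian trigonometric polynomial matrices of degree at most $n$ that are positive definite on $\mathbb T$.

**Definition 1.** A *representation of order $n$* of $\Phi$ is a pair $P,Q\in\mathcal P_n$ satisfying (1) and $\int P=I$. The spectra having such a representation form the set $\mathcal M_n$. We put $\mathcal M=\bigcup_n\mathcal M_n$, and write $\operatorname{ord}\Phi$ for the least $n$ with $\Phi\in\mathcal M_n$.

Every element of $\mathcal M$ is a VARMA spectrum. To a VARMA spectrum we attach the positive function

$$g_\Phi=\begin{cases}\sqrt\phi&\text{if }\Phi=\phi I,\\ \sqrt{\det\Phi}&\text{if $\Phi$ is not isotropic.}\end{cases}$$

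**Proposition 1.** *If $\Phi\in\mathcal M$, then $g_\Phi$ is rational.*

*Proof.* We have $\sqrt{\det\Phi}=\det P/\det Q$. If $\Phi=\phi I$, then $P^2=\phi Q^2$, and so $P=\sqrt\phi\,Q$. ∎

*Remark 1.* By scalar spectral factorization, a positive rational function on $\mathbb T$ has a rational square root exactly when all its zeros and poles in $\mathbb C\setminus\{0\}$ have even multiplicity.

For positive definite matrices $\Psi$ and $Q$, put

$$\omega(\Psi,Q)=Q^{-1}(Q\Psi Q)^{1/2}.$$

Then $\omega\omega^*=\Psi$, and $Q\omega$ is positive definite. Hence $\omega$ is diagonalizable with positive eigenvalues. They lie between its extreme singular values, which are the extreme eigenvalues of $\Psi^{1/2}$.

The spectral factor of a representation of order $n$ is $W=Q^{-1}P=\omega(\Phi,Q)$. By Cramer's rule,

$$\det W,\ \operatorname{tr}W,\ \operatorname{tr}W^{-1}\ \text{ are ratios of polynomials in $\cos\vartheta$ of degree at most } mn. \tag{2}$$

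Every analytic $Q>0$ gives an analytic solution of (1), with $P=(Q\Phi Q)^{1/2}$. Our task is to move such a solution to a rational one without changing $\Phi$.

## III. Approximation by rational solutions

We give $\mathcal F$ the topology in which the sets

$$\{f\in\mathcal F:\ |f|\le |h|\ \text{a.e. on }\mathbb T\},\qquad h\in\mathcal F\setminus\{0\},$$

form a base of neighborhoods of zero. They do form a base, because $h_1h_2/(1+|h_1|^2+|h_2|^2)$ is dominated by both $h_1$ and $h_2$. The usual pointwise estimates show that $\mathcal F\setminus\{0\}$ is open, and that the field operations and the involution are continuous.

In this section, "close", "limit" and "dense" refer to this topology, applied entrywise. A statement of the form "if $X$ is close to $X_0$, there is $Y$ close to $Y_0$" means that $Y$ can be found in any given neighborhood of $Y_0$ once $X$ lies in a suitable neighborhood of $X_0$.

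Bounded elements of $\mathcal F$ are analytic. Thus unitary matrices over $\mathcal F$ are analytic, and a matrix close to an analytic matrix is analytic and uniformly near it. If a Hermitian $G$ is close to $I$, then so is $G^{1/2}$, since it is analytic and $\|G^{1/2}-I\|\le\|G-I\|$ pointwise.

The first two lemmas are elementary instances of the approximation property studied in [12].

**Lemma 1.** *$\mathcal K$ is dense in $\mathcal F$, $\mathcal K_0$ is dense in $\mathcal F_0$, and rational unitary matrices are dense among unitary matrices over $\mathcal F$.*

*Proof.* Let $f,h\in\mathcal F$ with $h\ne0$. After multiplying both by a polynomial, we may assume that they are analytic. Write $h=ph_0$, where $p\in\mathbb R[z]$ has all its zeros on $\mathbb T$ and $h_0$ has none there. Hermite interpolation gives $f=r+pf_0$ with $r\in\mathbb R[z]$ and $f_0$ analytic. Truncating the Laurent series of $f_0$ with error below $\min|h_0|$ approximates $f$ within $|h|$. Averaging with the involution gives the same statement for real elements and for skew-Hermitian matrices.

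Let $U$ be unitary of size $k$. The sum of $\det(I+EU)$ over all diagonal sign matrices $E$ is $2^k$, so some term is nonzero. For that $E$, the Cayley transform gives $U=E(I-K)(I+K)^{-1}$ with $K$ skew-Hermitian. Now approximate $K$. ∎

**Lemma 2.** *Let $V$ be invertible over $\mathcal F$. If $G$ is Hermitian, rational and close to $VV^*$, then $G=\tilde V\tilde V^*$ for a rational $\tilde V$ close to $V$.*

*Proof.* The matrix $V_1=V(V^{-1}GV^{-*})^{1/2}$ is close to $V$ and satisfies $V_1V_1^*=G$. In particular $G>0$ a.e. Applying the scalar Fejér–Riesz theorem to the pivots of the $LDL^*$ decomposition gives $G=V_0V_0^*$ with $V_0$ rational. Approximate the unitary matrix $V_0^{-1}V_1$ by a rational unitary $U$, and take $\tilde V=V_0U$. ∎

**Lemma 3.** *Let $S$ be a Hermitian rational $2\times2$ matrix with $s:=s_{12}\neq0$. If $\rho\in\mathcal K_0$ is close to $s_{11}$, there is a rational unitary $R$ close to $I$ with $(R^*SR)_{11}=\rho$.*

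*Proof.* Put $\alpha=s_{11}-\rho$ and $\gamma=s_{22}-\rho$. Lemma 2 gives a rational $w$ close to $s$ with $|w|^2=|s|^2-\alpha\gamma$. Then $t=-\alpha/(s+w)$ is close to zero, and

$$|s+w|^2\big(\alpha+st+\bar s\bar t+\gamma|t|^2\big)=\alpha\big(|w|^2-|s|^2+\alpha\gamma\big)=0 .$$

By Lemma 2 again, $1+|t|^2=|c|^2$ with $c$ rational and close to $1$. Take
$$R=\frac1c\begin{bmatrix}1&-\bar t\\ t&1\end{bmatrix}.\qquad ∎$$

The following assumption is in force for the rest of this section.

**Determinant assumption:** $\Phi$ is a nonisotropic VARMA spectrum and $\sqrt{\det\Phi}$ is rational.

For unitary $U$, let $\Delta_k(U)$ be the $k$-th leading principal minor of $U^*\Phi U$, with $\Delta_0=1$. These minors are analytic and positive on $\mathbb T$, so $\sqrt{\Delta_k}\in\mathcal F_0$. We correct them one at a time by plane rotations, as in [9].

**Proposition 2.** *The rational unitary matrices $U$ for which every $\sqrt{\Delta_k(U)}$ is rational are dense among unitary matrices over $\mathcal F$.*

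*Proof.* Fix $1\le k<m$. Take the Schur complement of the leading $(k-1)\times(k-1)$ block of $U^*\Phi U$. Let $S_k(U)$ be its leading $2\times2$ block, and $\sigma_k(U)$ the $(1,2)$ entry of that block. We first show that the open set $\mathcal O_k=\{U:\sigma_k(U)\ne0\text{ in }\mathcal F\}$ is dense.

Take a unitary $U$ and a neighborhood defined by some $h\neq 0$, which we may assume real and analytic. Choose $z_0\in\mathbb T\setminus\{\pm1\}$ at which $h\ne0$ and $\Phi$ is not scalar. The analogue of $\sigma_k$ for $\Phi(z_0)$ is a real-analytic function on the connected group of complex unitary matrices. It is not identically zero: diagonalize $\Phi(z_0)$ with unequal entries in positions $k,k+1$, and rotate that plane by $\pi/4$. Hence it is nonzero at $U(z_0)e^{h(z_0)K_0}$ for arbitrarily small complex skew-Hermitian matrices $K_0$.

Such a $K_0$ is the value at $z_0$ of $K=K_1+(z-z^{-1})K_2$, where $K_1=-K_1^T$ and $K_2=K_2^T$ are small real constant matrices. Then $Ue^{hK}$ lies in $\mathcal O_k$ and in the given neighborhood.

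Now let $\mathcal U_k$ be the set of rational unitary matrices with $\sqrt{\Delta_1},\dots,\sqrt{\Delta_k}$ rational. Lemma 1 says that $\mathcal U_0$ is dense. Suppose that $\mathcal U_{k-1}$ is dense, and let $U$ belong to the dense set $\mathcal U_{k-1}\cap\mathcal O_k$. Choose $\delta\in\mathcal K_0$ close to $\sqrt{\Delta_k(U)}$. Apply Lemma 3 to $S_k(U)$ and $\rho=\delta^2/\Delta_{k-1}(U)$. Multiplying $U$ on the right by $\operatorname{diag}(I_{k-1},R,I_{m-k-1})$ changes $\Delta_k$ to $\delta^2$ and preserves the other leading minors. Thus $\mathcal U_k$ is dense. Since $\Delta_m=\det\Phi$, the set $\mathcal U_{m-1}$ is the one in the statement. ∎

**Lemma 4.** *Let $V$ be a $2\times2$ matrix over $\mathcal F$ with distinct positive eigenvalues a.e. on $\mathbb T$. If $G$ is Hermitian, rational and close to $VV^*$, and $\sqrt{\det G}$ is rational, then $G=\tilde V\tilde V^*$ for a rational $\tilde V$ close to $V$ with real trace and real determinant.*

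*Proof.* For a $2\times2$ matrix $X$, let
$$\xi(X)=(x_{11}-\bar x_{22},\ x_{12}+\bar x_{21}).$$
This is the first row of $X-(\operatorname{adj}X)^*$, so $\xi(XR)=\xi(X)R$ for every unitary $R$ of determinant one. Moreover, $\operatorname{tr}X$ is real if and only if $\xi_1(X)$ is real.

The matrix $V+V^*$ is not scalar, since otherwise the eigenvalues of $V$ would have equal real parts. After conjugating by a constant rotation, we may assume that its off-diagonal entry $\xi_2(V)$ is nonzero.

Lemma 2 gives a rational $X$ close to $V$ with $XX^*=G$. The function $\sqrt{\det G}$ is close to $\det V$, because $|a-b|\le|a^2-b^2|/b$ for $a,b>0$. So $\sqrt{\det G}/\det X$ is rational, has modulus one, and is close to $1$. Multiplying the first column of $X$ by it, we may assume that $\det X$ is real.

Write $\xi=\xi(X)$ and $\eta_1=(\xi_1+\bar\xi_1)/2$. Since $\xi_1(V)$ is real, $\eta_1$ is close to it. By Lemma 2 there is a rational $\eta_2$ close to $\xi_2(V)$ with $|\eta_2|^2=|\xi_1|^2+|\xi_2|^2-\eta_1^2$. Then

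$$R=\begin{bmatrix}\xi_1&\xi_2\\-\bar\xi_2&\bar\xi_1\end{bmatrix}^{-1}\begin{bmatrix}\eta_1&\eta_2\\-\bar\eta_2&\eta_1\end{bmatrix}$$

is rational, unitary, of determinant one and close to $I$. It satisfies $\xi R=(\eta_1,\eta_2)$. Take $\tilde V=XR$. ∎

**Definition 2.** An analytic $Q>0$ is *admissible* if $W=\omega(\Phi,Q)$ has distinct eigenvalues a.e. on $\mathbb T$, and the characteristic polynomial of $W$ is a product of polynomials of degree at most two over $\mathcal F_0$.

**Proposition 3.** *Let $Q$ be admissible and $P=(Q\Phi Q)^{1/2}$. Then $(P,Q)$ is a limit of Hermitian rational pairs $(\tilde P,\tilde Q)$ with $\tilde Q\Phi\tilde Q=\tilde P^2$.*

*Proof.* We first approximate $W=Q^{-1}P$ by a rational spectral factor of $\Phi$ with real characteristic polynomial.

The monic factors $\chi_j$ in Definition 2 are pairwise coprime. So $\mathcal F^m$ is the direct sum of the invariant subspaces $\ker\chi_j(W)$. The Gram–Schmidt process works over $\mathcal F$, since every nonzero vector is a multiple of an analytic vector without zeros on $\mathbb T$, which can be normalized (see also [10]). We obtain a unitary $U$ with

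$$U^*WU=L\operatorname{diag}(W_j),$$

where $L$ is block lower triangular with identity diagonal blocks, and $W_j$ has characteristic polynomial $\chi_j$. Consequently $U^*\Phi U=L\operatorname{diag}(W_jW_j^*)L^*$.

Choose $\tilde U$ close to $U$ as in Proposition 2, and form the block decomposition
$$\tilde U^*\Phi\tilde U=\tilde L\operatorname{diag}(G_j)\tilde L^*.$$
Its factors are computed by field operations. Hence they are rational and close to $L$ and $W_jW_j^*$. Each $\det G_j$ is a ratio of leading principal minors, so it has a rational square root. Put $\tilde W_j=\sqrt{G_j}$ for blocks of size one, and obtain $\tilde W_j$ from Lemma 4 for blocks of size two. Then

$$\tilde W=\tilde U\tilde L\operatorname{diag}(\tilde W_j)\tilde U^*$$

is rational and close to $W$. It satisfies $\tilde W\tilde W^*=\Phi$, and its characteristic polynomial is real.

We now construct $\tilde Q$ using the classical Hankel symmetrizer of a companion matrix; compare [13]. The characteristic polynomial of $W$ is square-free, so $W$ has a cyclic vector $v$. Cyclicity is an open condition, so we may take $v$ rational. Put $C=[v,Wv,\dots,W^{m-1}v]$ and $\eta_k=v^*QW^kv$. Since $W^*Q=QW$, the $\eta_k$ are real and
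$$C^*QC=[\eta_{i+j}]_{i,j=0}^{m-1}.$$
They obey the linear recurrence given by the characteristic polynomial of $W$.

Choose $\tilde\eta_k\in\mathcal K_0$ close to $\eta_k$ for $k<m$. Extend this sequence up to $k=2m-1$ by the recurrence of $\tilde W$. All its terms are then real and close to the $\eta_k$. With $\tilde C=[v,\tilde Wv,\dots,\tilde W^{m-1}v]$, define

$$\tilde Q=\tilde C^{-*}[\tilde\eta_{i+j}]\tilde C^{-1},\qquad \tilde P=\tilde C^{-*}[\tilde\eta_{i+j+1}]\tilde C^{-1}.$$

These matrices are Hermitian, rational and close to $Q$ and $P$. Since $\tilde C^{-1}\tilde W\tilde C$ is a companion matrix, the recurrence gives $\tilde P=\tilde Q\tilde W$. Therefore $\tilde P^2=\tilde P\tilde P^*=\tilde Q\Phi\tilde Q$. ∎

## IV. Characterization of the model class

It remains to show that admissible matrices are plentiful. We begin with two lemmas on constant matrices. The first is a codimension count in the spirit of von Neumann and Wigner [14]. Dimensions are those of real semialgebraic sets [15].

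**Lemma 5.** *Let $\Psi>0$ be nonscalar. The complex matrices $Q>0$ for which $\omega(\Psi,Q)$ has a multiple eigenvalue have codimension at least two among Hermitian matrices. If $\Psi$ is real, the real matrices with this property have codimension at least one among symmetric matrices.*

*Proof.* Let $\beta=2$ in the complex case and $\beta=1$ in the real case. Fix multiplicities $m_1\geq2,m_2,\dots,m_r$. Suppose that $W=\omega(\Psi,Q)$ and that $W^*$ has eigenspaces $E_1,\dots,E_r$ of these dimensions, with eigenvalues $\lambda_1,\dots,\lambda_r$. Consider the flag of subspaces $E_1+\dots+E_j$.

In any orthonormal basis adapted to this flag, $W$ is lower triangular with positive diagonal. It is thus the Cholesky factor of $\Psi$ in that basis, so the flag determines $W$. Given $W$, the Hermitian solutions of $QW=W^*Q$ are the forms for which the eigenspaces of $W$ are mutually orthogonal. They make up a space of dimension $m+\beta\sum_j\binom{m_j}2$. The flag manifold has dimension $\beta\sum_{i<j}m_im_j$. These two numbers add up to $m+\beta\binom m2$, the dimension of the space of all $Q$. So it suffices to show that the flags which occur have codimension at least $\beta$.

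For $u,v\in E_1$ we have $v^*\Psi u=\lambda_1^2v^*u$. Hence every adapted orthonormal basis satisfies $u_2^*\Psi u_1=0$. This condition has codimension at least $\beta$ among orthonormal bases. Indeed, the unit eigenvectors of $\Psi$ have codimension at least $\beta$ in the sphere, and for any other $u_1$ the condition is a nontrivial linear equation in $u_2\in u_1^\perp$. Since the orthonormal bases form a fiber bundle over the flag manifold, the claim follows. ∎

**Lemma 6.** *Let $A$ be a nonscalar Hermitian matrix. There is a real $Q>0$ such that any $B$ satisfying $B+B^*=A$ and $QB=B^*Q$ has distinct eigenvalues.*

*Proof.* The equations imply $QB+BQ=AQ$. In a real orthonormal basis to be chosen, take $Q=\operatorname{diag}(q_j)$ with $q_j=\varepsilon^{2j}$. Then

$$Q^{1/2}BQ^{-1/2}=\Big[a_{jk}\frac{\sqrt{q_jq_k}}{q_j+q_k}\Big]=\tfrac12\operatorname{diag}(a_{jj})+\varepsilon T+O(\varepsilon^2),$$

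where $T$ keeps the entries of $A$ with $|j-k|=1$.

If the entrywise real part of $A$ is nonscalar, a generic basis makes the $a_{jj}$ distinct. Otherwise $A=aI+iK$ with $K\ne0$ real and skew-symmetric. Then all $a_{jj}$ equal $a$, and a generic basis makes every $a_{j,j+1}$ nonzero. In that case $T$ is an irreducible Hermitian tridiagonal matrix, so its eigenvalues are distinct. In both cases a small $\varepsilon$ works. ∎

**Proposition 4.** *Let $\Phi$ be a nonisotropic VARMA spectrum and let $Q_0>0$ be analytic. For almost every sufficiently small pair of real constant matrices $H=H^T$, $K=-K^T$, the matrix $Q=Q_0+H+(z-z^{-1})K$ is admissible.*

*Proof.* Put $\phi=\operatorname{tr}\Phi/m$. The matrix $\Phi/\phi-I$ vanishes at finitely many frequencies $\vartheta_l\in[0,2\pi)$, with orders $k_l$. With $t(\vartheta)=\prod_l\sin^{k_l}\frac{\vartheta-\vartheta_l}2$ we can write

$$\Phi=\phi\,(I+tA),$$

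where $A(\vartheta)$ is real-analytic on $\mathbb R$, Hermitian, traceless and nowhere zero.

The map $\omega$ is real-analytic and $\omega(I,Q)=I$. Hence $\omega(I+tA,Q)=I+tB$, where $B$ is real-analytic in $(t,A,Q)$ and

$$B+B^*+tBB^*=A,\qquad QB=B^*Q .$$

Thus $W=\sqrt\phi\,(I+tB(\vartheta))$, and $B(\vartheta)$ has real eigenvalues. We claim that, for almost every small $(H,K)$, these eigenvalues are distinct for all $\vartheta\in\mathbb R$.

Consider first one of the countably many $\vartheta$ with $t(\vartheta)\sin\vartheta=0$. The discriminant of $B(\vartheta)$ is real-analytic in $(H,K)$ on the convex set where $Q(e^{i\vartheta})>0$. On this set, $Q(e^{i\vartheta})$ takes every real positive definite value. The discriminant is therefore not identically zero. This follows from Lemma 6 if $t(\vartheta)=0$, and from the real case of Lemma 5 otherwise. Its zero set has measure zero.

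For the other frequencies, let $\Sigma$ be the set of pairs $(z,X)$ such that $z\in\mathbb T\setminus\{\pm1\}$, $\Phi(z)$ is nonscalar, $X>0$, and $\omega(\Phi(z),X)$ has a multiple eigenvalue. This set is semialgebraic, and Lemma 5 gives $\dim\Sigma\le1+(m^2-2)$. The equation $X=Q_0(z)+H+(z-z^{-1})K$ determines $(H,K)\in\mathbb R^{m^2}$ as a smooth function of $(z,X)$. The image of $\Sigma$ has measure zero, which proves the claim.

For the remaining $(H,K)$, the eigenvalues $b_1>\dots>b_m$ of $B(\vartheta)$ are real-analytic on $\mathbb R$. So are the eigenvalues $\lambda_j=\sqrt\phi\,(1+tb_j)$ of $W$. Where $t\neq0$, the $\lambda_j$ are strictly decreasing or strictly increasing in $j$, according to the sign of $t$. Hence the pair $\{\lambda_j,\lambda_{m+1-j}\}$ always consists of the $j$-th largest and the $j$-th smallest eigenvalue of $W$.

The ordered eigenvalues of $W$ are $2\pi$-periodic. They are also even, because $W(\bar z)$ is the entrywise conjugate of $W(z)$. The sum and the product of each pair are therefore real-analytic, even and periodic, so they belong to $\mathcal F_0$. The same holds for the middle eigenvalue when $m$ is odd. This gives the required factorization. ∎

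We can now prove the main result.

**Theorem 1.** *A VARMA spectrum $\Phi$ belongs to $\mathcal M$ if and only if $g_\Phi$ is rational. In that case, for every continuous $P_\star>0$ with $\int P_\star=I$ and every $\varepsilon>0$, there is a representation $(P,Q)$ of $\Phi$ with $\|P-P_\star\|_\infty<\varepsilon$.*

*Proof.* Necessity is Proposition 1. Assume that $g_\Phi$ is rational.

Approximate $P_\star$ uniformly by a Fejér mean, of degree $k$ say. Add a small multiple of $\sum_{l\ge1}f_lE_l$, where $f_l=\cos((k+l)\vartheta)$ and the $E_l$ form a basis of the real symmetric matrices. We obtain a polynomial matrix $P_0>0$ within $\varepsilon/2$ of $P_\star$, such that $\int P_0=I$ and the matrices $\int f_lP_0$ form a basis.

We claim that $\tilde Q\Phi\tilde Q=\tilde P^2$ has rational solutions, finite and positive definite on $\mathbb T$, with $\tilde P$ arbitrarily near $P_0$ in the uniform norm. If $\Phi=\phi I$, take $(P_0,P_0/\sqrt\phi)$. Otherwise, the analytic matrix

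$$Q_0=\Phi^{-1/2}\big(\Phi^{1/2}P_0^2\Phi^{1/2}\big)^{1/2}\Phi^{-1/2}$$

satisfies $Q_0\Phi Q_0=P_0^2$. Proposition 4 replaces $Q_0$ by a uniformly nearby admissible matrix, and Proposition 3 then proves the claim.

Let $q>0$ be a scalar trigonometric polynomial that clears the denominators of $\tilde P$ and $\tilde Q$. After multiplying it by a Fejér mean of $1/q$, we may assume that $q$ is uniformly as near $1$ as we wish. Then $\int q\tilde P$ is near $I$, and the real symmetric matrices $\int f_lq\tilde P$ are near a fixed basis. Hence there are small real numbers $c_l$ with

$$\int\Big(1+\sum_lc_lf_l\Big)q\tilde P=I .$$

Multiplying both $\tilde P$ and $\tilde Q$ by the positive function $(1+\sum_lc_lf_l)q$ gives the representation. ∎

*Remark 2.* The isotropic case is a true exception. If $m$ is even and $0<a<1$, the spectrum $|1-az|^2I$ has a square determinant but does not belong to $\mathcal M$. On the other hand, every VARMA spectrum with constant determinant belongs to $\mathcal M$.

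## V. Order and identifiability

By Theorem 1, the spectrum does not determine $P$ even approximately when the order is left free. At a fixed order the situation is generically the opposite.

**Proposition 5.** *Let $n\ge1$. For all $P,Q\in\mathcal P_n$ with $\int P=I$, outside a proper algebraic subset, $(P,Q)$ is the only representation of order $n$ of $\Phi=Q^{-1}P^2Q^{-1}$.*

*Proof.* Consider the following conditions:

1. $\det Q$ has $2mn$ distinct zeros in $\mathbb C\setminus\{0\}$.
2. Neither $\det P$ nor $\operatorname{tr}[(\operatorname{adj}Q)P^2\operatorname{adj}Q]$ vanishes at any of them.
3. The only real constant matrices $C$ with $CQ$ Hermitian are scalar.

Each is expressed by the nonvanishing of polynomials in the coefficients. The first two hold for $P=I$ and $Q=\operatorname{diag}(c_j+\cos n\vartheta)$ with distinct $c_j>1$. The third holds for $Q=3I+zJ+z^{-1}J^T$, where $J$ is a nilpotent Jordan block. So all three hold outside a proper algebraic subset.

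Assume them, and let $(P',Q')$ be another representation of order $n$. The function $\det P'/\det Q'=\det P/\det Q$ has $2mn$ simple poles in $\mathbb C\setminus\{0\}$. Hence $\det Q'$ is a constant multiple of $\det Q$.

At each zero $\zeta$, the matrices $Q^{-1}$ and $(Q')^{-1}$ have simple poles. Their residues have the one-dimensional ranges $\ker Q(\zeta)$ and $\ker Q'(\zeta)$. By condition 2, $\Phi$ has a double pole at $\zeta$. The range of its leading coefficient equals both kernels, so they coincide. Thus $Q'Q^{-1}$ has no pole at $\zeta$.

By condition 1 the extreme coefficients of $Q$ are invertible, so $Q'Q^{-1}$ is also bounded at $0$ and $\infty$. It is therefore constant. Condition 3 gives $Q'=cQ$, hence $P'=cP$, and the normalization gives $c=1$. ∎

The proof of Theorem 1 gives no bound on the order. The next result shows that no bound in terms of the dimension and the VARMA order exists. Put $\phi_a=|1-az|^2$ for $0<a<1$.

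**Theorem 2.** *For every $m\ge2$, the function $\operatorname{ord}$ is unbounded on the first-order MA spectra in $\mathcal M$. More precisely:*

*(i) Let $m$ be even, fix $a$, and put $D=\operatorname{diag}(1+\kappa,1-\kappa)$. There are constants $c,C>0$ such that, for all small $\kappa>0$,*
$$c\log(1/\kappa)\le\operatorname{ord}\big(\phi_a\,I_{m/2}\otimes D^2\big)\le C\log(1/\kappa).$$

*(ii) If $m\geq3$ is odd, then $\operatorname{ord}\operatorname{diag}(1,\phi_aI_{m-1})\to\infty$ as $a\to1$.*

*Proof.* All these spectra belong to $\mathcal M$ by Theorem 1.

(i) For the lower bound we use Newman's argument [16]. Take a representation of order $n$. Since $\phi_a$ is affine in $\cos\vartheta$, (2) gives $\operatorname{tr}W/m=p(\phi_a)/q(\phi_a)$, with $p,q$ of degree at most $mn$. The eigenvalues of $W$ lie between $(1-\kappa)\sqrt{\phi_a}$ and $(1+\kappa)\sqrt{\phi_a}$. So the nonzero polynomial $f(s)=p(s^2)-sq(s^2)$ satisfies

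$$\prod_{f(\zeta)=0}\Big|\frac{s-\zeta}{s+\zeta}\Big|=\Big|\frac{f(s)}{f(-s)}\Big|\le\kappa\quad\text{for a.e. }s\in[1-a,1+a].$$

The mean of $\log|(s-\zeta)/(s+\zeta)|$ over this interval is continuous in $\zeta\in\mathbb C$ and tends to zero at infinity. It is therefore bounded below by a constant $-c_a$. This gives $\log(1/\kappa)\le(2mn+1)c_a$.

For the upper bound it suffices to treat $m=2$ and take direct sums. The Fourier series of $\sqrt{\phi_a}$ converges geometrically. Hence there is a cosine polynomial $r$ of degree $O(\log(1/\kappa))$ with
$$\sqrt{\phi_a/(1+\kappa^2)}<r<\sqrt{\phi_a}.$$
Let $w$ be $z^2$ times a Fejér–Riesz factor of $\phi_a-r^2$ in $\mathbb R[z]$. Then $|w|<\kappa r$ and $\int\phi_aw=0$. With $\gamma^{-1}=\kappa\int\phi_ar$, define

$$W=D\begin{bmatrix}r&-w\\ \bar w&r\end{bmatrix},\qquad P=\gamma\phi_a\begin{bmatrix}\kappa r&-w\\-\bar w&\kappa r\end{bmatrix},\qquad Q=\gamma\begin{bmatrix}\frac{\kappa r^2+|w|^2}{1+\kappa}&-rw\\-r\bar w&\frac{\kappa r^2-|w|^2}{1-\kappa}\end{bmatrix}.$$

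Direct multiplication gives $WW^*=\phi_aD^2$ and $QW=P$. Also $P>0$ and $\int P=I$. Finally $Q>0$, because its first diagonal entry and $\det Q=\det P/\det W$ are positive. The degrees are $O(\log(1/\kappa))$.

(ii) Suppose that the order stays bounded along a sequence $a\to1$. Where $\phi_a\le1$, the least eigenvalue $\lambda$ of $W$ satisfies
$$\phi_a^{1/2}\le\lambda\le(\det W)^{1/m}\le\phi_a^{1/3}.$$
The function $1/\operatorname{tr}W^{-1}$ lies between $\lambda/m$ and $\lambda$. By (2) it equals $p_a(x)/q_a(x)$, where $x=\cos\vartheta$ and the degrees are bounded. Normalize the joint coefficient vector of $(p_a,q_a)$ and pass to a convergent subsequence. The limit $(p,q)\neq(0,0)$ satisfies

$$m^{-1}(2-2x)^{1/2}|q(x)|\le|p(x)|\le(2-2x)^{1/3}|q(x)|,\qquad \tfrac12<x<1 .$$

Both polynomials are then nonzero, and the order of $p/q$ at $x=1$ is an integer in $[1/3,1/2]$. This is impossible. ∎

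## VI. Spectral estimation

Let $\hat\Phi_N>0$ be a preliminary estimate of a VARMA spectrum $\Phi$, and put $\varepsilon_N=\|\hat\Phi_N-\Phi\|_\infty$. The estimator in [1, Sec. V] is based on minimizing

$$J_\tau(P,Q,V)=\operatorname{tr}\int(Q^{-1}P-V)^*Q(Q^{-1}P-V)+\tau\operatorname{tr}\int P^{-1}.$$

Here $P,Q\in\mathcal P_n$ with $\int P=I$, and $V$ ranges over the square spectral factors of $\hat\Phi_N$. It is observed in [1] that, if $\Phi\in\mathcal M_n$, the true model minimizes the limiting unregularized criterion. Theorem 1 leads to the following dichotomy.

**Theorem 3.** *Let $\Phi$ be a VARMA spectrum.*

*(i) If $g_\Phi$ is irrational, then $\inf_{\Psi\in\mathcal M_n}\int\|\Psi-\Phi\|>0$ for every $n$. Thus no estimator with values in $\mathcal M_n$ is consistent.*

*(ii) If $g_\Phi$ is rational, fix $n\geq\operatorname{ord}\Phi$. Suppose that $0<\tau_N\to0$ and $\varepsilon_N^2\le\tau_N$. If $(P_N,Q_N,V_N)$ attains the infimum of $J_{\tau_N}$ within $\tau_N$, then $Q_N^{-1}P_N^2Q_N^{-1}\to\Phi$ uniformly.*

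*Proof.* (i) If the infimum is zero, there are $\Psi_j\in\mathcal M_n$ converging to $\Phi$ a.e. Let $W_j$ be the spectral factors of their representations. Then $\det W_j\to\sqrt{\det\Phi}$ a.e. If $\Phi=\phi I$, the eigenvalue bounds of Sec. II also give $\operatorname{tr}W_j/m\to\sqrt\phi$ a.e.

By (2), $g_\Phi$ is thus an a.e. limit of ratios $p_j/q_j$ of bounded degree. Normalizing the coefficients and passing to a subsequence gives $p=g_\Phi q$ with $(p,q)\ne(0,0)$. So $g_\Phi$ is rational.

(ii) As in [1, Sec. IV], we use the compactness of the sets
$$\Big\{X\in\mathcal P_n:\ \operatorname{tr}\int(X+X^{-1})\le c\Big\}. \tag{3}$$
To see it, note that the coefficients of $X$ are bounded in terms of $\operatorname{tr}\int X$. For a limit $X\ge0$ and a unit vector $v$, Fatou's lemma gives $\int 1/(v^*Xv)\le c$. The nonnegative trigonometric polynomial $v^*Xv$ therefore has no zero, and $X\in\mathcal P_n$.

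Let $W$ be the spectral factor of a representation of $\Phi$ of order $n$. Then $\hat\Phi_N^{1/2}\Phi^{-1/2}W$ is a spectral factor of $\hat\Phi_N$ within $O(\varepsilon_N)$ of $W$. Hence $J_{\tau_N}(P_N,Q_N,V_N)=O(\tau_N)$. It follows that $\operatorname{tr}\int P_N^{-1}$ is bounded, so $P_N$ stays in a set of the form (3).

The first term of $J_{\tau_N}$ equals
$$\operatorname{tr}\int\big[P_NQ_N^{-1}P_N+Q_N\hat\Phi_N-P_N(V_N+V_N^*)\big].$$
The last summand is bounded, while $P_N$ and $\hat\Phi_N$ are eventually bounded below by a positive multiple of $I$. So $Q_N$ also stays in a set of the form (3). Therefore $Q_N^{-1}P_N-V_N\to0$ in $L^2$, and $Q_N^{-1}P_N^2Q_N^{-1}\to\Phi$ in $L^1$. By compactness the convergence is uniform. ∎

For a Gaussian process, the periodogram truncated at lag $N^{1/3}$ used in [1] has $\mathbb E\,\varepsilon_N=O(N^{-1/6})$. Indeed, each retained sample covariance has mean error $O(N^{-1/2})$, and the true covariances decay geometrically. With $\tau_N=N^{-1/4}$, part (ii) then gives convergence in probability.

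Since the obstruction involves only the determinant, it can be removed without any knowledge of $\Phi$.

**Corollary 1.** *For every VARMA spectrum $\Phi$, the $2m\times2m$ spectrum $\operatorname{diag}(\Phi,2\Phi)$ belongs to $\mathcal M$. Apply the estimator to $\operatorname{diag}(\hat\Phi_N,2\hat\Phi_N)$, under the conditions of Theorem 3(ii), and keep the first diagonal block. The result converges uniformly to $\Phi$ for every sufficiently large fixed order.*

*Proof.* The augmented spectrum is not isotropic, and the square root of its determinant is $2^{m/2}\det\Phi$. ∎

*Remark 3.* The process simulated in [1, Sec. VI] falls under case (i). Its transfer function is $A^{-1}B$, where $A$ and $B$ are $3\times3$ polynomials of degree two in $z^{-1}$ and $A$ is stable. The function $\det B$ has six distinct zeros in the unit disk. By Remark 1, membership in $\mathcal M$ would force all six to be zeros of $\det A$, so the two determinants would be proportional. But the coefficients given there yield $\det B_2/\det B_0\approx0.204$ and $\det A_2/\det A_0\approx0.005$. The good performance reported in [1] is thus obtained on a spectrum that the model cannot represent exactly at any order.

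## VII. Conclusions

We have characterized the model class of the transportation entropy method. In every dimension, a nonisotropic VARMA spectrum belongs to it exactly when its determinant has a rational square root. Representations are generically unique at a fixed order, and their matrices $P$ are dense when the order is free. The least order can be arbitrarily large even for first-order MA processes. Doubling the dimension brings every VARMA spectrum into the class.

Two questions remain open. One is to bound $\operatorname{ord}\Phi$ in terms of the degree of $\Phi$, its conditioning and its distance from isotropy. The other is to decide when the alternating scheme of [1] reaches the global minimum required in Theorem 3.

## References

[1] B. Zhu and M. Zorzi, "On the spectral estimation of VARMA processes," arXiv:2611.13973, 2026.

[2] C. I. Byrnes, P. Enqvist, and A. Lindquist, "Cepstral coefficients, covariance lags, and pole-zero models for finite data strings," *IEEE Trans. Signal Process.*, vol. 49, 2001.

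[3] P. Enqvist, "A convex optimization approach to ARMA(n,m) model design from covariance and cepstral data," *SIAM J. Control Optim.*, vol. 43, 2004.

[4] B. Zhu and M. Zorzi, "A well-posed multidimensional rational covariance and generalized cepstral extension problem," *SIAM J. Control Optim.*, vol. 61, 2023.

[5] A. Ferrante, M. Pavon, and F. Ramponi, "Hellinger versus Kullback–Leibler multivariable spectrum approximation," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[6] M. Zorzi, "On the identification of ARMA graphical models," *IEEE Trans. Autom. Control*, vol. 70, 2025.

[7] C. S. Ballantine, "Products of positive definite matrices. III," *J. Algebra*, vol. 10, 1968.

[8] A. Horn, "On the eigenvalues of a matrix with prescribed singular values," *Proc. Amer. Math. Soc.*, vol. 5, 1954.

[9] Y. Jiang, W. W. Hager, and J. Li, "The generalized triangular decomposition," *Math. Comp.*, vol. 77, 2008.

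[10] G. Barbarino and V. Noferini, "On the Rellich eigendecomposition of para-Hermitian matrices and the sign characteristics of ∗-palindromic matrix polynomials," arXiv:2211.15539.

[11] C. Hanselka and R. Sinn, "Positive semidefinite univariate matrix polynomials," arXiv:1707.08261.

[12] O. Benoist and O. Wittenberg, "The tight approximation property," arXiv:1907.10859.

[13] O. Taussky and H. Zassenhaus, "On the similarity transformation between a matrix and its transpose," *Pacific J. Math.*, vol. 9, 1959.

[14] J. von Neumann and E. Wigner, "Über das Verhalten von Eigenwerten bei adiabatischen Prozessen," *Phys. Z.*, vol. 30, 1929.

[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[16] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.
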